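\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\APP}{\mathrm{APP}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\DCIC}{\mathrm{DCIC}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M_n}

\begin{document}
\title{Optimal Separation for Model Selection under\\ Correlated Designs and Sub-Weibull Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Liu and Yang (2026) proved that a descriptive-complexity criterion is selection consistent for general fixed designs under sub-Weibull noise of order $\alpha\in(0,2]$. To select $s^*$ of $p$ variables, their theorem needs an approximation error of order $(s^*)^{2/\alpha-1}\log^{2/\alpha}p$ per omitted variable. We prove a nonasymptotic theorem, for general model collections, whose separation requirement is linear in the code length. The method screens the candidates by pairwise tests, and the shortest surviving model is correct under conditions that involve only competitors no more complex than the truth. For designs of rank at most $r$, the requirement per omitted variable falls to $\log p\cdot\log^{2/\alpha-1}(e+r/\log p)$. It is $\log p$ when approximation error is measured by the loss $\min(t^2,|t|^\alpha)$. Both orders are minimax optimal, and this loss gives the order of the optimal error exponent for two competing models on every design. The main tool is a test between nested subspaces that does not pay for their common dimension, even when $\alpha<1$ and convex duality is unavailable.
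\end{abstract}

\section{Introduction}
When predictors are strongly dependent, the difficulty of selecting a model is governed by how well its competitors approximate the true mean. The order of separation needed is well understood for Gaussian errors. For heavier tails, much less is known without additional assumptions on the design.

\subsection{Three questions}
Let $X\in\R^{n\times p}$ be fixed and let $y=\mu+\varepsilon$, where $\mu=X\beta^*$ and $\beta^*$ has support $S^*$ of size $s^*$. The errors are independent and centered, and for some $\alpha\in(0,2]$ and $\zeta>0$,
\begin{equation}\label{eq:noise}
\E\varepsilon_i^2=1,\qquad \Pr(|\varepsilon_i|>t)\le2\exp\{-(t/\zeta)^\alpha\}\quad(t\ge2).
\end{equation}
This is the setting of \citet{ZLY}. As there, $\alpha$, $\zeta$ and the variance are known, and we have rescaled the variance to one. Given a collection $\M\ni S^*$ of subsets of $[p]$ and code lengths with $\sum_Se^{-C_S}\le1$, those authors minimize the descriptive-complexity information criterion
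\[
\DCIC(S)=\RSS(S)+\eta_n|S|+\lambda C_S^{2/\alpha},
\]
where $\RSS$ is the residual sum of squares. Their main result, Theorem~2.1, gives consistency under three conditions. One is a summability condition on overfitted models. The other two are lower bounds, for underfitted and for wrong models, on
\[
\APP(S)=\min_{v\in V_S}\|\mu-v\|_2^2,\qquad V_S=\operatorname{Col}(X_S).
\]
The theorem raises the following questions.
\begin{enumerate}[label=\textbf{\arabic*.}]
\item For $\alpha<2$ the penalty is superlinear, so the signal required of one variable grows polynomially with the number of other active variables. Can this dependence be removed?
\item What is the smallest order of $\APP(S)$ that permits exact recovery on all designs?
\item Heavy tails should matter more on some designs than on others. Which distance between models describes their effect on a given design?
\end{enumerate}

\subsection{A pairwise coding framework and main results}
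We make two changes to the framework. We code one model relative to another, and we add a second notion of approximation error,
\[
\APP_\alpha(S)=\min_{v\in V_S}\rho(\mu-v),\qquad
\rho(z)=\sum_{i=1}^n\min(z_i^2,|z_i|^\alpha).
\]
It satisfies $\min\{\APP,\APP^{\alpha/2}\}\le\APP_\alpha\le\APP$. Roughly, the lower end corresponds to a discrepancy carried by one observation, and the upper end to one spread over many.

Theorem~\ref{thm:main} gives a screening rule that keeps $S^*$ and discards every competitor whose approximation error exceeds a threshold linear in the relative code length. If DCIC is minimized over the survivors, the conditions of \citet{ZLY} are needed only for competitors below that threshold. If the shortest survivor is chosen, no condition is needed on models more complex than $S^*$. Table~\ref{tab:rates} shows the resulting orders, where $r\le\min(n,p)$ is any upper bound on the rank of $X$ and
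\begin{equation}\label{eq:Lambda}
\Lambda=\log p\cdot\log^{2/\alpha-1}\Bigl(e+\frac r{\log p}\Bigr).
\end{equation}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Problem and distance&\citet{ZLY}&This paper\\
\midrule
All subsets, $\APP$&$(s^*)^{2/\alpha-1}\log^{2/\alpha}p+\log n$&$\Lambda$ (optimal)\\
All subsets, $\APP_\alpha$&not considered&$\log p$ (optimal)\\
$g^*$ of $m$ groups of size $b$, $\APP$&$(g^*)^{2/\alpha-1}\log^{2/\alpha}m+b\log n$&$\log^{2/\alpha}m+\sqrt{b\log m}$\\
\bottomrule
\end{tabular}
\caption{Separation per omitted variable or group. The error probabilities in the last column vanish as $r/\log p$, $p$ and $m$ diverge, respectively.}
\label{tab:rates}
\end{table}

Section~\ref{sec:lower} answers the second and third questions. No selector can lower the order $\Lambda$ or the order $\log p$. Moreover, on every design, no selector can confuse two models with a probability smaller than exponential in $-\APP_\alpha$.

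\subsection{Motivating illustrations}\label{sub:illustration}
The factor $(s^*)^{2/\alpha-1}$ comes from DCIC itself and cannot be removed by a sharper analysis. Take $C_S=|S|\log p$ and let $S$ omit one variable of $S^*$. The penalty saved is at least $G=\lambda(s^*)^{2/\alpha-1}\log^{2/\alpha}p$. The increase in $\RSS$ is at most $2\APP(S)+2\|\Pi\varepsilon\|_2^2$, where $\Pi$ is a projection of rank at most one. If $\APP(S)\le G/4$, Markov's inequality shows that DCIC selects $S^*$ with probability at most $4/G$, whatever the design.

A second example shows what a change of penalty alone cannot achieve. Let the columns $X_1,\dots,X_p$ have disjoint supports, each consisting of one entry equal to $1$ and $p$ entries equal to $p^{-1/2}$. Let $\mu=\beta X_j$. Every other model of size at most one has $\APP_\alpha(S)\ge\min(\beta^2,p)$, so our selector succeeds for large $p$ once $\beta^2\gtrsim\log p$. Every selector that sees the data only through $X^\top y$ needs $\beta^2\gtrsim\log^{2/\alpha}p$ (Corollary~\ref{cor:ls}). This includes least squares with any deterministic penalty.

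\subsection{Related literature}
Separation conditions for best subset selection under general designs were developed by \citet{Shen}, \citet{Guo} and \citet{GA}, for Gaussian or sub-Gaussian errors. The order $\log p$ for $\alpha=2$ is known from that work. The closest result to ours is that of \citet{ZLY}, whose framework and examples we follow. For the identity design, the effect of Weibull-type tails was determined by \citet{Comminges} for estimation and by \citet{GS} for support recovery. Gaussian group selection in the sequence model is treated by \citet{Butucea}. Robust penalized estimators recover the support under heavy tails when the design satisfies eigenvalue and regularity conditions \citep{FFB,PSZ}. We impose no such conditions.

Testing a linear model against a family of extensions is due to \citet{BHL}. \citet{Rohart} selects variables by taking the first model that is not rejected, and \citet{FY} form confidence sets of models from $F$-tests. Our rule has the same outline. Selection through robust tests on nets goes back to Le Cam and Birg\'e; see \citet{Birge}. The resulting risk bounds involve the full dimension of a model, whereas the margins sought here may involve only the dimension by which two models differ. In convex observation schemes, duality gives tests with this property \citep{GJN}, and linear rules remain near-optimal for functionals under log-concave noise \citep{FP}. For $\alpha<1$, however, $\rho$ is not comparable to a convex function: a vector with $k$ unit entries has $\rho=k$, yet it is an average of vectors with $\rho=k^\alpha$. Proposition~\ref{prop:typical}, which to our knowledge is new, covers this case.

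Several ingredients are borrowed. Clipped sums are used as in \citet{Catoni}. The encoding of large residuals resembles the fingerprint argument of \citet{KW}. Symmetric code lengths obeying Kraft's inequality are the admissible distances of \citet{Bennett}. Lemma~\ref{lem:quad} combines truncation with the decoupling proof of the Hanson--Wright inequality \citep{RV}. Related variance-sensitive and dimension-dependent bounds appear in \citet{Zhou}, \citet{Bellec} and \citet{HT}.

\subsection{Notation and Organization}
For $S\subseteq[p]$, write $s=|S|$, $r_S=\dim V_S$, and $P_S$ for the orthogonal projection onto $V_S$. For a subspace $V$, put $\rho_V(w)=\min_{v\in V}\rho(w-v)$, so that $\APP_\alpha(S)=\rho_{V_S}(\mu)$. Positive constants $c,c_0,c_1,\dots$ depend only on $\alpha$ and $\zeta$, and $c$ may change between occurrences. We assume $|\M|\ge2$ and $r\ge1$.

Section~\ref{sec:upper} contains the selection theorem and its applications, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

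\section{Model selection consistency after screening}\label{sec:upper}
A \emph{pairwise code} is a symmetric function $D$ on pairs of distinct models such that
\[
\sum_{T\in\M\setminus\{S\}}e^{-D(S,T)}\le1\qquad\text{for every }S\in\M .
\]
Every Kraft-admissible code yields one, namely $D(S,T)=\max(C_S,C_T)$. Much shorter codes are available when $S$ and $T$ overlap. Fix $\delta\in(0,1/6)$ and define
\begin{gather*}
d(S,T)=r_{S\cup T}-r_S,\qquad x(S,T)=D(S,T)+\log(1/\delta),\qquad x_*=\min_{S\ne T}x(S,T),\\
\nu=\log^{2/\alpha-1}\Bigl(e+\frac r{\delta x_*}\Bigr),\qquad
t(S,T)=\sqrt{d(S,T)\,x(S,T)}+\nu\,x(S,T).
\end{gather*}
We abbreviate $d(S,S^*)$, $x(S,S^*)$ and $t(S,S^*)$ to $d_S$, $x_S$ and $t_S$. The screening rule uses the following sets of typical residuals, constructed in Appendix~\ref{app:main}.

\begin{proposition}\label{prop:typical}
There is a constant $c_B$ with the following property. For subspaces $V\subseteq W\subseteq\R^n$ with $d=\dim W-\dim V$ and for $x\ge1$, there is a closed set $\mathcal B=\mathcal B(V,W,x)\subseteq\R^n$ such that
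\begin{enumerate}[label=(\roman*)]
\item $\Pr(\varepsilon\notin\mathcal B)\le e^{-x}$ for all independent centered errors satisfying \eqref{eq:noise};
\item if $u,u'\in\mathcal B$ and $u-u'\in W$, then $\rho_V(u-u')\le c_B(d+x)$.
\end{enumerate}
\end{proposition}

Neither $n$ nor $\dim V$ enters the bound. We say that $S\in\M$ \emph{survives} if, for every $T\in\M\setminus\{S\}$,
\begin{gather}
y\in V_S+\mathcal B\bigl(V_S,V_{S\cup T},x(S,T)\bigr),\label{eq:T1}\\
\RSS(S)-\RSS(S\cup T)\le d(S,T)+c_Q\,t(S,T),\label{eq:T2}
\end{gather}
where $c_Q$ is the constant of Lemma~\ref{lem:quad}. The set in \eqref{eq:T1} is $\sigma$-compact, hence measurable. Among the survivors, let $\widehat S$ minimize $C_S$ and let $\widetilde S$ minimize $\DCIC(S)$. Ties, and the case of no survivor, are resolved by any fixed rule.

\subsection{The general consistency theorem}
\begin{theorem}\label{thm:main}
There is a constant $c_{\rm sel}$, depending only on $\alpha$ and $\zeta$, such that the following holds for every design, model collection and pairwise code. Call $S\neq S^*$ \emph{separated} if
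\begin{equation}\label{eq:sep}
\APP_\alpha(S)\ge c_{\rm sel}(d_S+x_S)\qquad\text{or}\qquad
\APP(S)\ge c_{\rm sel}\bigl(\sqrt{d_Sx_S}+\nu x_S\bigr).
\end{equation}
With probability at least $1-6\delta$, the model $S^*$ survives and no separated model does. Consequently:
\begin{enumerate}[label=(\roman*)]
\item If every $S\ne S^*$ with $C_S\le C_{S^*}$ is separated, then $\Pr(\widehat S\ne S^*)\le6\delta$.
\item For all values of $\eta_n$ and $\lambda$,
\[
\Pr(\widetilde S\ne S^*)\le6\delta+\Pr\bigl\{\DCIC(S)\le\DCIC(S^*)\text{ for some non-separated }S\ne S^*\bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\delta=\delta_n\to0$. By part (ii), $\widetilde S$ is consistent whenever the conclusion of Theorem~2.1 of \citet{ZLY} holds. The non-separated models form a deterministic subcollection, so the hypotheses of that theorem need to be checked only there. Part (i) goes further. It needs no summability condition on overfitted models, no diverging $\eta_n$, and no separation from wrong models with $C_S>C_{S^*}$.
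\end{remark}

Suppose now that $[p]$ is partitioned into atoms $U_1,\dots,U_q$, that every model is a union of atoms, and that the atoms have code lengths with $\sum_ke^{-C_k}\le1$. Set
\begin{equation}\label{eq:additive}
C_S=1+\sum_{U_k\subseteq S}C_k,\qquad D(S,T)=1+\sum_{U_k\subseteq S\triangle T}C_k .
\end{equation}
Write $\Delta^-(S)$ for the number of atoms in $S^*\setminus S$.

\begin{corollary}\label{cor:atoms}
The function $D$ in \eqref{eq:additive} is a pairwise code. There is a constant $c$ such that $\Pr(\widehat S\ne S^*)\le6\delta$ whenever every $S\ne S^*$ with $C_S\le C_{S^*}$ satisfies
\[
\APP_\alpha(S)\ge c\Bigl\{\log(1/\delta)+\sum_{U_k\subseteq S^*\setminus S}(|U_k|+C_k)\Bigr\}.
\]
\end{corollary}

Only the omitted atoms contribute to this threshold.

\subsection{Consistency for all-subset selection}
Let the atoms be single variables with $C_k=\log p$, so that $\widehat S$ is a survivor of least size. Assume $1/p\le\delta<1/6$ and put
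\[
\Lambda_\delta=\log p\cdot\log^{2/\alpha-1}\Bigl(e+\frac r{\delta\log p}\Bigr).
\]

\begin{corollary}\label{cor:subset}
There is a constant $c$ such that $\Pr(\widehat S\ne S^*)\le6\delta$ whenever every $S$ with $s\le s^*$ satisfies
\begin{equation}\label{eq:subset}
\APP_\alpha(S)\ge c\,\Delta^-(S)\log p\qquad\text{or}\qquad \APP(S)\ge c\,\Delta^-(S)\Lambda_\delta .
\end{equation}
\end{corollary}

If $r>6\log p$, the choice $\delta=(\log p)/r$ gives $\Lambda_\delta\le2^{2/\alpha-1}\Lambda$. The selector uses neither $s^*$ nor the signal strength. The second order in \eqref{eq:subset} can also be attained without screening, by making the penalty of DCIC linear and asking for separation from somewhat larger models.

\begin{theorem}\label{thm:linear}
There is a constant $\lambda_0$ such that the following holds for $\lambda\ge\lambda_0$. If $\APP(S)\ge3\lambda\Lambda_\delta\Delta^-(S)$ for every $S$ with $s\le2s^*$, then with probability at least $1-2\delta$, the model $S^*$ is the unique minimizer of $\RSS(S)+\lambda\Lambda_\delta\,s$.
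\end{theorem}

\subsection{Consistency for group and double-sparse selection}
Let the atoms be $m$ groups of size $b$, with $C_k=\log m$, and assume $1/m\le\delta<1/6$.

\begin{corollary}\label{cor:group}
There is a constant $c$ such that $\Pr(\widehat S\ne S^*)\le6\delta$ whenever every $S$ with at most as many groups as $S^*$ satisfies
\[
\APP_\alpha(S)\ge c\,\Delta^-(S)(b+\log m)\quad\text{or}\quad
\APP(S)\ge c\,\Delta^-(S)\bigl(\sqrt{b\log m}+\log^{2/\alpha}m\bigr).
\]
\end{corollary}

Corollary~2.7 of \citet{ZLY} needs at least $b\log n$ per omitted group. For large groups, the gain is therefore polynomial even when $\alpha=2$.

For double-sparse models, let $G_S$ be the set of groups that $S$ meets. Theorem~\ref{thm:main} applies with
\[
D(S,T)=2+|G_S\triangle G_T|\log m+|S\triangle T|\log\bigl(b\,|G_S\cup G_T|\bigr).
\]
To check the Kraft inequality, sum first over $T$ with $G_T$ fixed and then over $G_T$. Each sum is at most $e$, because $\sum_{A\subseteq[N]}N^{-|A|}\le e$ for every $N\ge1$.

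\subsection{Beta-min conditions under strong dependence}
Let $\beta_{\min}=\min_{j\in S^*}|\beta^*_j|$ and suppose that, for some $\gamma>0$,
\begin{equation}\label{eq:gamma}
\APP(S)\ge\gamma\,n\beta_{\min}^2\,\Delta^-(S)\qquad(s\le s^*).
\end{equation}
In proving their Theorem~2.8, which concerns $\alpha=2$, \citet{ZLY} verify \eqref{eq:gamma} for three strongly dependent designs. For example, $\gamma=1-\omega$ under equicorrelation $\omega$, and $\gamma=1-\omega^2$ for their shadow predictors with correlation $\omega$.

For $\phi\in(0,1]$, call $X$ \emph{$\phi$-spread} if every $z=X\beta$ with $\|\beta\|_0\le2s^*$ has at least $\phi n$ coordinates with $z_i^2\ge\phi\|z\|_2^2/n$. This is an empirical form of the small-ball condition of \citet{LM}. It involves no lower bound on eigenvalues.

\begin{corollary}\label{cor:beta}
Under \eqref{eq:gamma}, the all-subset selector satisfies $\Pr(\widehat S\ne S^*)\le6\delta$ in each of the following cases, for a sufficiently large constant $c$:
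\begin{enumerate}[label=(\roman*)]
\item $\beta_{\min}^2\ge c\Lambda_\delta/(\gamma n)$;
\item $X$ is $\phi$-spread, $\phi n\ge c\,s^*\log p$, and $\beta_{\min}^2\ge c\log p/(\phi^2\gamma n)$.
\end{enumerate}
\end{corollary}

On spread designs, the Gaussian beta-min scale thus suffices for every $\alpha>0$.

\section{Optimality of the separation conditions}\label{sec:lower}
In this section the errors are i.i.d.\ from one fixed centered law $F$ satisfying \eqref{eq:noise}, which the selector may know. We write $\Pr_u$ for the law of $u+\varepsilon$ and $\check S$ for an arbitrary selector.

\begin{theorem}\label{thm:converse}
The law $F$ and a constant $c_L$ can be chosen so that the following holds for every design and every selector.
\begin{enumerate}[label=(\roman*)]
\item If $\Pr_v(\check S=S^*)\le1/2$ for all $v\in V_S$, then $\Pr_\mu(\check S\ne S^*)\ge\frac14\exp\{-c_L\APP_\alpha(S)\}$.
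\item Let $\mathcal A\subseteq\M$, and let $\mu_T\in\R^n$ satisfy $\Pr_{\mu_T}(\check S=T)\ge1/2$ for $T\in\mathcal A$. Then
\[
\sum_{T\in\mathcal A}\exp\{-c_L\rho(\mu_T-u)\}\le4\qquad\text{for every }u\in\R^n .
\]
\end{enumerate}
\end{theorem}

For two candidates with $C_S\le C_{S^*}$ and any $K\ge c(d_S+1)$, Theorem~\ref{thm:main} with $D=0$ gives error probability at most $6\exp\{-K/(2c_{\rm sel})\}$ whenever $\APP_\alpha(S)\ge K$. Part (i) matches this exponent up to a constant factor on every design. Part (ii) shows that a Kraft inequality is also necessary: for any family of means that can be told apart, $c_L\rho(\mu_S-\mu_T)+\log4$ is a pairwise code.

\begin{theorem}\label{thm:minimax}
There are constants $c_1$ and $p_0$ with the following property. Let $p\ge p_0$, $s^*\ge1$ and $\max(2s^*,128\log p)\le r\le\min(n,p)$. Then there is an $n\times p$ design of rank at most $r$ on which every selector errs with probability greater than $1/2$ for some $\beta^*$ that has $s^*$ nonzero entries and satisfies both
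\[
\APP_\alpha(S)\ge c_1\Delta^-(S)\log p\quad\text{and}\quad\APP(S)\ge c_1\Delta^-(S)\Lambda
\qquad\text{for all }S\text{ with }s\le s^*.
\]
\end{theorem}

Neither alternative in \eqref{eq:subset} can therefore be weakened in order, even when $s^*$ is known. Note that $\Lambda\asymp\log^{2/\alpha}p$ when $r$ is a fixed power of $p$. When $r=n$ and $p=\exp(n^\xi)$ with $0<\xi<1$, we have instead $\Lambda\asymp\log p\,(\log\log p)^{2/\alpha-1}$.

\begin{corollary}\label{cor:ls}
Consider the second design in Section~\ref{sub:illustration}. Suppose that $\check S$ is a function of $X^\top y$ and that $\Pr_{\beta X_j}(\check S=\{j\})\ge1/2$ for all $j\in[p]$. Then $|2\beta|^\alpha\ge c_L^{-1}\log(p/4)$.
\end{corollary}

\section{Conclusion and Discussion}\label{sec:conclusion}
Under sub-Weibull noise, exact model selection requires separation that is only linear in the relative code length. The effect of the tails is captured by the distance $\rho$ on a given design, and by the factor $\log^{2/\alpha-1}(e+r/\log p)$ in the worst case for all-subset selection.

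The constants have not been optimized, and we give no efficient algorithm for \eqref{eq:T1}. The criterion of Theorem~\ref{thm:linear}, by contrast, is ordinary $\ell_0$-penalized least squares. The multiplicity term $\log p$ is optimal in the minimax sense and may be conservative for a particular design. Determining its exact design-dependent form is left open.

\appendix
\section{Proofs of main results}\label{app:main}
The function $t\mapsto\min(t,t^{\alpha/2})$ is increasing and concave on $[0,\infty)$ and vanishes at zero, so it is subadditive. Hence $\sqrt\rho$ and $\sqrt{\rho_V}$ satisfy the triangle inequality. Also,
\begin{equation}\label{eq:rho}
\min(\|z\|_2^2,\|z\|_2^\alpha)\le\rho(z)\le\|z\|_2^2,\qquad \rho(tz)\ge t^\alpha\rho(z)\quad(t\ge1).
\end{equation}
In particular, the minimum defining $\rho_V$ is attained.

For $0<\theta\le\theta_0=\zeta^{-\alpha}/2$ and $t\ge0$, convexity gives $e^{\theta t}-1\le(\theta/\theta_0)e^{\theta_0t}$. By \eqref{eq:noise}, we can therefore fix $\theta\in(0,1]$ and $A$, depending only on $\alpha$ and $\zeta$, such that
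\begin{equation}\label{eq:moments}
\E e^{\theta|\varepsilon_i|^\alpha}\le2,\qquad
\E\varepsilon_i^2e^{\theta|\varepsilon_i|^\alpha}\le2,\qquad
\E\varepsilon_i^4e^{\theta|\varepsilon_i|^\alpha}\le A.
\end{equation}
Put $\kappa=\theta/36$ and fix a positive integer $t_0$ with
\begin{equation}\label{eq:t0}
\kappa t_0^\alpha\ge1,\qquad\sum_{t\in\Z,\,|t|\ge t_0}t^2e^{-\kappa|t|^\alpha}\le\frac1{3e}.
\end{equation}

Let $\psi(t)=\max\{-1,\min(t,1)\}$, so that $|t-\psi(t)|=(|t|-1)_+\le t^2/4$. For $a,u\in\R^n$ define
\[
H(a,u)=\Bigl|\sum_i\psi(a_iu_i)\Bigr|+\sum_i\psi(a_iu_i)^2 .
\]
We have $|\psi(t+t')-\psi(t)-\psi(t')|\le\psi(t)^2+\psi(t')^2$. Indeed, if $|t|,|t'|\le1$, the left side is at most $(t+t')^2/4$. If $t>1$, then $\psi(t+t')-\psi(t')\in[0,2]$ and the left side is at most $1=\psi(t)^2$. The other cases are symmetric. Since also $|\psi(t+t')|\le|\psi(t)|+|\psi(t')|$,
\begin{equation}\label{eq:H}
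H(a,u+u')\le3H(a,u)+3H(a,u').
\end{equation}

Two lemmas treat a single affine space $w+V$. A linear functional orthogonal to $V$ is constant on $w+V$, but it has heavy tails under the noise. Its clipped version has light tails, but it is no longer constant. If the two differ greatly at a point $u$, then some large coordinates of $u$ have a short description. We record these coordinates, subtract them, and repeat with a new functional.

Formally, let $J(z)$ be the support of $z\in\Z^n$ and let $Q$ be the orthogonal projection onto $V^\perp$. Put $q_z=Q(w-z)/\|Q(w-z)\|_2$, with $q_z=0$ if $Q(w-z)=0$. Let $a_z$ be $q_z$ with its coordinates in $J(z)$ set to zero. Call $z+h$ a \emph{child} of $z$ if $h\in\Z^n\setminus\{0\}$ and
\begin{equation}\label{eq:child}
|h_i|\ge t_0\quad\text{and}\quad|J(h)|\,a_{z,i}^2h_i^2\ge1\qquad\text{for all }i\in J(h).
\end{equation}
Then $J(h)$ and $J(z)$ are disjoint, so $\rho(z+h)=\rho(z)+\rho(h)$. Let $\mathcal Z$ consist of $0$ and all its descendants. This countable set is determined by $V$ and $w$. Every $z\in\mathcal Z$ satisfies $\rho(z)=\sum_i|z_i|^\alpha$ and $|J(z)|\le\kappa\rho(z)$.

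\begin{lemma}\label{lem:code}
\textnormal{(a)} $\sum_{z\in\mathcal Z}e^{-\kappa\rho(z)}\le2$.

\textnormal{(b)} For every $u\in w+V$ there is $z\in\mathcal Z$ such that $|z_i|\le|u_i|$ for all $i$ and, for all $L\ge1$,
\[
\sqrt{\rho_V(w)}\le2\sqrt{\rho(z)}+L^{-1/2}H(\sqrt L\,a_z,u)+(8+t_0^2)\sqrt L .
\]
\end{lemma}

\begin{proof}
(a) Fix $z$. If $h$ satisfies \eqref{eq:child} and $|J(h)|=k$, then
\[
e^{-\kappa\rho(h)}\le\prod_{i\in J(h)}k\,a_{z,i}^2h_i^2e^{-\kappa|h_i|^\alpha}.
\]
Sum over the values $h_i$ using \eqref{eq:t0}, and then over the supports using $\|a_z\|_2\le1$. The total is at most $\{k/(3e)\}^k/k!\le3^{-k}$. Since $\sum_{k\ge1}3^{-k}=1/2$, the children of $z$ have total weight at most $\frac12e^{-\kappa\rho(z)}$. By induction, generation $j$ has total weight at most $2^{-j}$.

(b) Let $\bar u$ be $u$ rounded coordinatewise toward zero. Among the $z\in\mathcal Z$ that agree with $\bar u$ on $J(z)$, which include $z=0$, choose one with the largest support. Since $z+Q(w-z)\in w+V$ and $q_z\perp V$,
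\begin{equation}\label{eq:dual}
\sqrt{\rho_V(w)}\le\sqrt{\rho(z)}+\|Q(w-z)\|_2
=\sqrt{\rho(z)}+\langle q_z,u-z\rangle
\le2\sqrt{\rho(z)}+\langle a_z,u\rangle .
\end{equation}
The last step uses $|u_i-z_i|\le1$ on $J(z)$, the Cauchy--Schwarz inequality, and $|J(z)|\le\rho(z)$.

Let $I=\{i:|u_i|\ge t_0\}$. On $I$ we have $|\bar u_i|\ge t_0$ and $|u_i|\le2|\bar u_i|$. The $k$th largest of the numbers $|a_{z,i}\bar u_i|$, $i\in I$, is less than $k^{-1/2}$. Otherwise the restriction $h$ of $\bar u$ to the top $k$ indices would satisfy \eqref{eq:child}, and $z+h$ would contradict the choice of $z$. Consequently,
\[
\sum_{i\in I}\bigl(\sqrt L|a_{z,i}u_i|-1\bigr)_+\le\sum_{1\le k\le4L}2\sqrt{L/k}\le8L,
\qquad
\sum_{i\notin I}\bigl(\sqrt L|a_{z,i}u_i|-1\bigr)_+\le\frac{Lt_0^2}4 .
\]
Hence $\sqrt L\langle a_z,u\rangle\le H(\sqrt La_z,u)+(8+t_0^2)L$. Insert this in \eqref{eq:dual}.
\end{proof}

For $x\ge1$ and $z\in\mathcal Z$, put $L_z=x+\kappa\rho(z)$. Let $\mathcal T(w,x)$ be the set of $u\in\R^n$ such that
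\begin{equation}\label{eq:typical}
\theta\sum_{i\in J(z)}|u_i|^\alpha\le2L_z\quad\text{and}\quad H(\sqrt{L_z}\,a_z,u)\le11L_z
\qquad\text{for all }z\in\mathcal Z .
\end{equation}
This set is closed and symmetric about the origin.

\begin{lemma}\label{lem:one}
\textnormal{(a)} $\Pr\{\varepsilon\notin\mathcal T(w,x)\}\le6e^{-x}$.

\textnormal{(b)} If $\rho(u)\le x$, then $u\in\mathcal T(w,x)$.

\textnormal{(c)} There is a constant $c_0\ge1$ such that $\rho_V(w)\le c_0x$ whenever $w+V$ contains a sum of three elements of $\mathcal T(w,x)$.
\end{lemma}

\begin{proof}
(a) Fix $z$. By \eqref{eq:moments} and Markov's inequality, the first condition in \eqref{eq:typical} fails with probability at most $2^{|J(z)|}e^{-2L_z}\le e^{-L_z}$. For the second, let $a=\sqrt{L_z}a_z$ and $Y_i=\pm\psi(a_i\varepsilon_i)+\psi(a_i\varepsilon_i)^2$, with a common sign. Since $\varepsilon_i$ is centered with variance one, $|\E\psi(a_i\varepsilon_i)|\le a_i^2/4$. Thus $\E Y_i\le5a_i^2/4$, $\E Y_i^2\le4a_i^2$ and $|Y_i|\le2$. The inequality $e^t\le1+t+2t^2$ on $[-2,2]$ gives $\E\exp(\sum_iY_i)\le e^{10L_z}$. So the second condition fails with probability at most $2e^{-L_z}$. By Lemma~\ref{lem:code}(a), $3\sum_ze^{-L_z}\le6e^{-x}$.

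(b) We have $\sum_{i\in J(z)}|u_i|^\alpha\le|J(z)|+\rho(u)\le L_z$. At most $x$ coordinates of $u$ exceed one in absolute value, and the squares of the others sum to at most $x$. Therefore
\[
H(\sqrt{L_z}a_z,u)\le2\sum_i\bigl|\psi(\sqrt{L_z}a_{z,i}u_i)\bigr|\le2\bigl(x+\sqrt{L_zx}\bigr)\le4L_z .
\]

(c) Let $u=u^1+u^2+u^3\in w+V$ with each $u^j\in\mathcal T(w,x)$, and take $z$ from Lemma~\ref{lem:code}(b). Since $\alpha\le2$,
\[
\kappa\rho(z)\le\kappa\sum_{i\in J(z)}|u_i|^\alpha\le3\kappa\sum_{j=1}^3\sum_{i\in J(z)}|u_i^j|^\alpha\le\frac{18\kappa}\theta L_z=\frac{L_z}2 .
\]
Thus $\kappa\rho(z)\le x$ and $L_z\le2x$. Two applications of \eqref{eq:H} give $H(\sqrt{L_z}a_z,u)\le231L_z$. Lemma~\ref{lem:code}(b) with $L=L_z$ now yields
\[
\sqrt{\rho_V(w)}\le2\sqrt{x/\kappa}+(239+t_0^2)\sqrt{2x}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:typical}}
If $d=0$, take $\mathcal B=\R^n$. Otherwise let $U=W\cap V^\perp$ and, for $a>0$, let $\mathcal K(a)=\{w\in U:\rho_V(w)\le a\}$. By \eqref{eq:rho}, $\mathcal K(a)$ is a compact neighborhood of zero in $U$, and $\mathcal K(ta)\subseteq t^{1/\alpha}\mathcal K(a)$ for $t\ge1$.

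Consider points of $\mathcal K(2c_0a)$ whose pairwise differences have $\rho_V>a$. By the triangle inequality, the translates of $\mathcal K(a/4)$ by these points are disjoint and lie in $\mathcal K(4c_0a)$. Comparing $d$-dimensional volumes shows that there are at most $N=(16c_0)^{d/\alpha}$ such points.

Put $x_0=x+\log(12N)$ and $x_j=2^jx_0$ for $j\ge0$. Let $\mathcal N_j$ be a maximal subset of the shell
\[
\{w\in U:c_0x_j<\rho_V(w)\le2c_0x_j\}
\]
whose pairwise differences have $\rho_V>x_j$. Then $|\mathcal N_j|\le N$. Define the closed set
\[
\mathcal B=\bigcap_{j\ge0}\ \bigcap_{w\in\mathcal N_j}\mathcal T(w,x_j).
\]
Lemma~\ref{lem:one}(a) gives $\Pr(\varepsilon\notin\mathcal B)\le6N\sum_je^{-2^jx_0}\le12Ne^{-x_0}=e^{-x}$, which is (i).

Let $u,u'\in\mathcal B$ with $u-u'\in W$, and suppose that $\rho_V(u-u')>c_0x_0$. The projection of $u-u'$ onto $U$ lies in the $j$th shell for some $j$. By maximality, some $w\in\mathcal N_j$ has $\rho_V(w-u+u')\le x_j$. Equivalently, there is $g$ with $\rho(g)\le x_j$ and $u-u'+g\in w+V$. The vectors $u$, $-u'$ and $g$ all lie in $\mathcal T(w,x_j)$, the last by Lemma~\ref{lem:one}(b). Part (c) of that lemma gives $\rho_V(w)\le c_0x_j$, which is impossible in the $j$th shell. Hence $\rho_V(u-u')\le c_0x_0\le c_B(d+x)$. \qed

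\subsection{Proof of Theorem~\ref{thm:main}}
Let $\Omega$ be the event of Lemma~\ref{lem:quad}. For $S\ne S^*$, let $m_S=\mu-P_S\mu$ and let $\Pi^0_S$ be the projection onto the span of $m_S$. Consider five requirements. The first two are
\[
\varepsilon\in\mathcal B(V_{S^*},V_{S\cup S^*},x_S),\qquad\varepsilon\in\mathcal B(V_S,V_{S\cup S^*},x_S).
\]
The other three are inequality \eqref{eq:quad}, at level $x_S$, for the projections
\[
P_{S\cup S^*}-P_{S^*},\qquad \Pi_S:=P_{S\cup S^*}-P_S,\qquad\Pi_S^0 .
\]
For each requirement, the probability that it fails while $\Omega$ occurs is at most $e^{-x_S}=\delta e^{-D(S,S^*)}$. All of them therefore hold, for all $S\neq S^*$, with probability at least $1-6\delta$. We argue on this event.

\emph{The true model survives.} Since $D$ is symmetric, $x(S^*,S)=x_S$. As $\mu\in V_{S^*}$, the first requirement gives \eqref{eq:T1} for $S^*$. The third gives \eqref{eq:T2}, because $\RSS(S^*)-\RSS(S\cup S^*)=\|(P_{S\cup S^*}-P_{S^*})\varepsilon\|_2^2$.

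\emph{Other survivors are not separated.} Let $S\ne S^*$ survive. By \eqref{eq:T1} with $T=S^*$, there is $v\in V_S$ with $y-v\in\mathcal B(V_S,V_{S\cup S^*},x_S)$. This set also contains $\varepsilon$, and the difference $\mu-v$ lies in $V_{S\cup S^*}$. Proposition~\ref{prop:typical} gives
\[
\APP_\alpha(S)\le c_B(d_S+x_S).
\]
To bound $\APP(S)=\|m_S\|_2^2$, we may assume $m_S\ne0$. Then $d_S\ge1$, so $\|\Pi_S^0\varepsilon\|_2^2\le(1+c_Q)t_S$. Since $\Pi_S\mu=m_S$, \eqref{eq:T2} with $T=S^*$ implies
\begin{align*}
d_S+c_Qt_S&\ge\|\Pi_Sy\|_2^2=\|m_S\|_2^2+2\langle m_S,\varepsilon\rangle+\|\Pi_S\varepsilon\|_2^2\\
&\ge\tfrac12\APP(S)-2\|\Pi_S^0\varepsilon\|_2^2+d_S-c_Qt_S .
\end{align*}
Thus $\APP(S)\le(4+8c_Q)t_S$. For $c_{\rm sel}>\max(c_B,4+8c_Q)$, the model $S$ is not separated.

Under the hypothesis of (i), $S^*$ is then the only survivor with $C_S\le C_{S^*}$. For (ii), $\widetilde S\ne S^*$ forces $\widetilde S$ to be a non-separated model with $\DCIC(\widetilde S)\le\DCIC(S^*)$. \qed

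\subsection{Proofs of Corollaries~\ref{cor:atoms}, \ref{cor:subset}, \ref{cor:group} and \ref{cor:beta}}
For \eqref{eq:additive}, $\sum_Te^{-D(S,T)}\le e^{-1}\prod_k(1+e^{-C_k})\le1$. If $C_S\le C_{S^*}$, the atoms in $S\setminus S^*$ have total length at most that of the atoms in $S^*\setminus S$. Hence
\[
x_S\le1+\log(1/\delta)+2\sum_{U_k\subseteq S^*\setminus S}C_k,\qquad d_S\le|S^*\setminus S| .
\]
Corollary~\ref{cor:atoms} follows from Theorem~\ref{thm:main}(i).

In the next two cases, each $S\ne S^*$ with $C_S\le C_{S^*}$ has $\ell=\Delta^-(S)\ge1$. For all-subset selection, $d_S\le\ell$, $x_S\le4\ell\log p$ and $x_*\ge\log p$. Thus $\nu\log p\le\Lambda_\delta$, and Corollary~\ref{cor:subset} follows.

For groups, $d_S\le\ell b$, $x_S\le4\ell\log m$ and $\nu\le\log^{2/\alpha-1}(e+m^2b)$. If $b\le m$, then $\nu\log m\le c\log^{2/\alpha}m$. If $b>m$, then $\nu\log m\le c\log^{2/\alpha}b\le c\sqrt b$. This proves Corollary~\ref{cor:group}.

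Corollary~\ref{cor:beta}(i) follows from \eqref{eq:gamma} and the second alternative in \eqref{eq:subset}. For (ii), let $s\le s^*$ and $z=\mu-v$ with $v\in V_S$. The spread condition gives $\rho(z)\ge\phi n\min(\phi\|z\|_2^2/n,1)$. Hence $\APP_\alpha(S)\ge\min\{\phi^2\APP(S),\phi n\}$, and the first alternative in \eqref{eq:subset} holds. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}
For $S\ne S^*$, put $\ell=|S^*\setminus S|$, $j=|S\setminus S^*|$ and $\Pi=P_{S\cup S^*}-P_{S\cap S^*}$. The rank of $\Pi$ is at most $\ell+j$, and $x_S\le3(\ell+j)\log p$. By Lemma~\ref{lem:quad} and a union bound, with probability at least $1-2\delta$ we have $\|\Pi\varepsilon\|_2^2\le c_2\Lambda_\delta(\ell+j)$ for all $S\ne S^*$. Both projections in the next display are dominated by $\Pi$, so
\[
\RSS(S)-\RSS(S^*)=\|(P_{S\cup S^*}-P_S)y\|_2^2-\|(P_{S\cup S^*}-P_{S^*})\varepsilon\|_2^2
\ge\tfrac12\APP(S)-2\|\Pi\varepsilon\|_2^2 .
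\]
For $\lambda\ge\lambda_0=6c_2$, the criterion at $S$ therefore exceeds its value at $S^*$ by at least
\[
\tfrac12\APP(S)+\tfrac23\lambda\Lambda_\delta(j-2\ell).
\]
This is positive if $j>2\ell$. Otherwise $\ell\ge1$ and $s\le s^*+\ell\le2s^*$, and the hypothesis makes it at least $\lambda\Lambda_\delta\ell/6>0$. \qed

\subsection{Proofs of Theorem~\ref{thm:converse} and Corollary~\ref{cor:ls}}
Let $Z$ have density proportional to $e^{-f}$, where $f(t)=(1+t^2)^{\alpha/2}$. Let $F$ be the law of $aZ+(1-a^2\E Z^2)^{1/2}\chi$, where $\chi$ is an independent uniform sign and $a>0$ is small. This law is centered with variance one. Its tail at $t\ge2$ is at most $\Pr\{|Z|>t/(2a)\}$, so \eqref{eq:noise} holds if $a$ is small enough in terms of $\alpha$ and $\zeta$.

The Kullback--Leibler divergence of the law of $Z+h$ from that of $Z$ equals $\E\{f(Z+h)-f(Z)\}$. It is at most $ch^2$, because $f''$ is bounded and $\E f'(Z)=0$. For $|h|\ge1$ it is also at most $\E f(Z+h)\le c|h|^\alpha$. Adding independent noise cannot increase the divergence, so
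\[
2\,\mathrm{KL}(\Pr\nolimits_u\,\|\,\Pr\nolimits_{u'})\le c_L\rho(u-u')\qquad(u,u'\in\R^n).
\]
For any event $E$, data processing gives $\mathrm{KL}(\Pr_u\|\Pr_{u'})\ge\Pr_u(E)\log\{1/\Pr_{u'}(E)\}-\log2$. Hence
\begin{equation}\label{eq:change}
\Pr\nolimits_u(E)\ge\tfrac12\quad\Longrightarrow\quad\Pr\nolimits_{u'}(E)\ge\tfrac14e^{-c_L\rho(u-u')}.
\end{equation}
For (i), take $E=\{\check S\ne S^*\}$, $u'=\mu$, and $u\in V_S$ attaining $\APP_\alpha(S)$. For (ii), apply \eqref{eq:change} to the disjoint events $\{\check S=T\}$ and sum.

For Corollary~\ref{cor:ls}, let $u_j$ equal $2\beta$ at the unit entry of $X_j$ and zero elsewhere. Since $\|X_j\|_2^2=2$, we have $X^\top u_j=X^\top(\beta X_j)$, and therefore $\Pr_{u_j}(\check S=\{j\})\ge1/2$. Part (ii) with $u=0$ gives $p\exp(-c_L|2\beta|^\alpha)\le4$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
Put $h=\log(e+r/\log p)$, $k=\lceil(\log p)/h\rceil$ and $b=\lfloor r/(2k)\rfloor$. Since $1\le h\le2\log p$,
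\[
\frac{\log p}h\le k\le\min\Bigl(\frac{3\log p}h,\,2\log p\Bigr),\qquad b\ge\frac r{8\log p}\ge16 .
\]
Thus $b^2\ge2r/\log p\ge e^h$. A Hamming ball of radius $k/2$ in $[b]^k$ has at most $2^kb^{k/2}$ points. Greedy selection therefore yields at least $2^{-k}b^{k/2}\ge b^{k/4}\ge p^{1/8}$ words that differ pairwise in more than $k/2$ positions. Keep $N=\lceil p^{1/8}\rceil\le p/2$ of them.

Encode these words as binary columns $X_1,\dots,X_N$ on $k$ blocks of $b$ coordinates, with a single one in each block. This uses at most $r/2$ coordinates. Add $s^*-1$ columns equal to standard basis vectors on other coordinates, with index set $S_0$, and let the remaining columns be zero. The design has rank at most $r$. Define
\[
u=R\sum_{i\in S_0}X_i,\qquad\mu_j=u+tX_j\quad(j\in[N]),\qquad t^\alpha=\frac{\log p}{16c_Lk}\ge\frac h{48c_L},
\]
where $R$ is large. Then $\sum_j\exp\{-c_L\rho(\mu_j-u)\}\ge Np^{-1/16}>4$ for large $p$. By Theorem~\ref{thm:converse}(ii), for some $j$ the selector returns $S^*=S_0\cup\{j\}$ with $\Pr_{\mu_j}$-probability less than $1/2$.

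It remains to check the margins for $S\ne S^*$ with $s\le s^*$. If $S\not\supseteq S_0$, both approximation errors are at least $R^\alpha$, which suffices for large $R$. Otherwise $\Delta^-(S)=1$, and $S\setminus S_0$ has at most one element, which is not $j$. For every $v\in V_S$, the vector $\mu_j-v$ then equals $t$ in at least $k/2$ coordinates. Since $t$ is bounded below by a positive constant,
\[
\APP_\alpha(S)\ge\tfrac k2\min(t^2,t^\alpha)\ge c_1\log p,\qquad
\APP(S)\ge\tfrac k2t^2\ge c_1h^{2/\alpha-1}\log p=c_1\Lambda .
\]
This proves the theorem. \qed

\section{An Auxiliary Lemma}
We use the following decoupling inequality \citep[Theorem~6.1.1]{Vershynin}. If $\xi$ has independent centered coordinates, $\xi'$ is an independent copy, $\Gamma$ is a matrix with zero diagonal and $\Phi:\R\to\R$ is convex, then $\E\Phi(\xi^\top\Gamma\xi)\le\E\Phi(4\xi^\top\Gamma\xi')$.

\begin{lemma}\label{lem:quad}
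There are a constant $c_Q$ and an event $\Omega$ with $\Pr(\Omega)\ge1-\delta$ such that the following holds. Let $\Pi$ be the orthogonal projection onto a $d$-dimensional subspace of $\operatorname{Col}(X)$, and let $x\ge x_*$. The probability that $\Omega$ occurs and
\begin{equation}\label{eq:quad}
\bigl|\,\|\Pi\varepsilon\|_2^2-d\,\bigr|\le c_Q\bigl(\sqrt{dx}+\nu x\bigr)
\end{equation}
fails is at most $e^{-x}$.
\end{lemma}

\begin{proof}
\emph{Truncation.} Define $M$ by $\theta M^\alpha=2\log\{e+r/(\delta x_*)\}$, and let $K=2M^{2-\alpha}/\theta=(2/\theta)^{2/\alpha}\nu\ge2$. Put $\bar\varepsilon_i=\varepsilon_i\mathbf 1\{|\varepsilon_i|\le M\}$ and $\xi=\bar\varepsilon-\E\bar\varepsilon$. By \eqref{eq:moments},
\[
\E\varepsilon_i^2\mathbf 1\{|\varepsilon_i|>M\}\le2e^{-\theta M^\alpha}\le\delta x_*/r .
\]
The coordinates of $\varepsilon-\xi$ are therefore independent and centered, with variances at most $\delta x_*/r$. By Markov's inequality, the event
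\[
\Omega=\bigl\{\|P_{[p]}(\varepsilon-\xi)\|_2^2\le x_*\bigr\}
\]
has probability at least $1-\delta$. Also $1-2\delta x_*/r\le\E\xi_i^2\le1$, so $\bigl|\E\|\Pi\xi\|_2^2-d\bigr|\le2x$. Finally, $\bar\varepsilon_i^2/K\le\theta|\varepsilon_i|^\alpha$, and \eqref{eq:moments} gives
\begin{equation}\label{eq:trunc}
\E\bar\varepsilon_i^{2k}\le2(k-1)!\,K^{k-1}\quad(k\ge1),\qquad
\E\bar\varepsilon_i^{2k}\le A(k-2)!\,K^{k-2}\quad(k\ge2).
\end{equation}
In the next two steps, $|\lambda|\le1/(32K)$.

\emph{Diagonal part.} Since $\E\xi_i^{2k}\le4^k\E\bar\varepsilon_i^{2k}$, expanding the exponential and using the second bound in \eqref{eq:trunc} gives $\E e^{\lambda\xi_i^2}\le1+\lambda\E\xi_i^2+16A\lambda^2$. As $\Pi_{ii}\in[0,1]$ and $\sum_i\Pi_{ii}^2\le d$,
\[
\E\exp\Bigl\{\lambda\sum_i\Pi_{ii}(\xi_i^2-\E\xi_i^2)\Bigr\}\le e^{16A\lambda^2d}.
\]

\emph{Off-diagonal part.} Let $\Gamma$ be $\Pi$ with its diagonal set to zero. Then $\|\Gamma\|_{\rm op}\le1$, $\|\Gamma\|_F^2\le d$ and $\sum_j\Gamma_{ij}^2\le1$. Let $\tau$ equal $4K$ with probability $2/K$ and zero otherwise, and let $g$ be an independent standard normal variable. Symmetrization, the first bound in \eqref{eq:trunc} and $(2k)!\ge2^k(k!)^2$ give, for all real $t$,
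\[
\E e^{t\xi_i}\le\E\cosh(2t\bar\varepsilon_i)\le1+\frac2K\bigl(e^{2Kt^2}-1\bigr)=\E e^{t\sqrt\tau g}.
\]
Decouple, and apply this comparison conditionally, first to $\xi$ and then to $\xi'$. With independent copies of $\tau$ and $g$,
\[
\E e^{\lambda\xi^\top\Gamma\xi}
\le\E\exp\Bigl(4\lambda\sum_{i,j}\Gamma_{ij}\sqrt{\tau_i\tau_j'}\,g_ig_j'\Bigr)
\le\E\exp\Bigl(16\lambda^2\sum_{i,j}\Gamma_{ij}^2\tau_i\tau_j'\Bigr).
\]
For the last step, the matrix $B_{ij}=4\lambda\Gamma_{ij}(\tau_i\tau_j')^{1/2}$ has $\|B\|_{\rm op}\le16|\lambda|K\le1/2$, so the Gaussian expectation is $\det(I-B^\top B)^{-1/2}\le\exp\|B\|_F^2$.

For $0\le a\le1/(4K)$ we have $\E e^{a\tau}\le1+2a\E\tau\le e^{16a}$. Use this first for the $\tau_i$, whose coefficients are at most $64K\lambda^2$, and then for the $\tau_j'$, whose resulting coefficients are at most $256\lambda^2$. Both bounds are at most $1/(4K)$, so $\E e^{\lambda\xi^\top\Gamma\xi}\le e^{4096\lambda^2d}$.

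\emph{Conclusion.} Since $x\ge1$, Chernoff's bound for the two parts shows that, with probability at least $1-e^{-x}$,
\[
\bigl|\,\|\Pi\xi\|_2^2-d\,\bigr|\le c\bigl(\sqrt{dx}+\nu x\bigr).
\]
In that case $\|\Pi\xi\|_2^2\le c(d+\nu x)$. If $\Omega$ also occurs, then
\[
\bigl|\,\|\Pi\varepsilon\|_2^2-\|\Pi\xi\|_2^2\,\bigr|\le2\sqrt x\,\|\Pi\xi\|_2+x\le c\bigl(\sqrt{dx}+\nu x\bigr),
\]
and \eqref{eq:quad} follows.
\end{proof}

\end{document}
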